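# Training the Middle Layer: Gradient Flow Destroys the Eigenvalue Floor for Leaky Readouts on Uncentered Features

Claude

*Autonomous unpublished manuscript*

Notes, January 2027

## 1 Introduction and Summary

**Model.** We use the setting of Edmonds, *Training the Middle Layer: The Eigenvalue Floor Along Gradient Descent* (notes, 2026). A frozen map $f_1$ produces features $x_1,\dots,x_D\in\mathbb R^M$, the columns of $X$. The trained matrix $W\in\mathbb R^{M'\times M}$ gives $z_d=Wx_d$. The frozen readout has one hidden layer:
$$f_3(z)=\sum_{j=1}^{M'}\beta_j\,\sigma(z_j).$$
Put $e_d=f_3(z_d)-y_d$, $\mathcal E=\sum_d e_d^2$, $g_d=\nabla f_3(z_d)$ and $\alpha_d=\|g_d\|^2$. We run the gradient flow $\dot W=-\frac12\nabla\mathcal E$ from a matrix $W_0$ of independent $N(0,1)$ entries. The rate matrix is $R_{dd'}=(g_d\cdot g_{d'})(x_d\cdot x_{d'})$.

**The question.** Edmonds' Conjecture 1 predicts $\lambda_{\min}(R_t)\ge c\,\alpha_{\min}(t)$ for all $t$, given realizable targets, $MM'\ge CD$, and a sufficiently rich smooth random readout. If the sensitivities $\alpha_d$ stay bounded below, this gives zero training error with $O(D)$ weights. We show that both the floor and the convergence can fail on random data, although the floor is present at initialization and no sensitivity ever becomes small.

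**The activations.** Call $\sigma$ *leaky* if it is convex and not affine, with $\ell\le\sigma'\le1$ for a fixed $\ell\in(0,1)$. Then $\alpha_d\ge\ell^2\|\beta\|^2$ at every $W$. Two cases are singled out.

- *Flat*: $\sigma(z)=\ell z$ for $z\le0$, and $\sigma'=1$ for $z>1$. This includes the leaky ReLU and $C^\infty$ smoothings of it.
- *Leaky softplus*: $\sigma(z)=\ell z+(1-\ell)\log(1+e^z)$, which is analytic.

At a kink, $\sigma'$ may be any subgradient, and our statements hold for every resulting trajectory.

**The standard instance.** Let $D/M\to\kappa>1$, and fix an even $M'$, as large as desired.

- The features are $x_d=(1,\xi_d)$, with $\xi_d$ independent uniform unit vectors in $\mathbb R^{M-1}$. Normalizing $x_d$ only rescales $W$, $R$ and time.
- Half of the $\beta_j$ equal $1/\sqrt{M'}$, and half equal $-1/\sqrt{M'}$.
- The targets are i.i.d. and independent of everything else, with $\mathbb E e^{sy_d}\le e^{\tau^2s^2/2}$ for all $s$, where $0<\tau<\ell(\sqrt\kappa-1)$.

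For example, random $\pm1$ labels qualify when $\kappa>(1+1/\ell)^2$.

**Theorem 1** ([PROVED]; the flow is trapped). *Take the standard instance with a flat activation, and fix $t_0>0$. With high probability, for all $t\ge t_0$, every entry of $W_tX$ is negative, so that*
$$R_t=\ell^2X^TX,\qquad \lambda_{\min}(R_t)=0,\qquad \alpha_{\min}(t)=\ell^2 .$$
*The flow converges to a local minimum whose outputs on the data are the least-squares affine fit, and*
$$\mathcal E_\infty=(1-1/\kappa+o(1))\,D\,\mathbb E y_1^2 .$$

**Theorem 2** ([PROVED]; an analytic readout stalls). *Take the standard instance with the leaky softplus, $N(0,\tau^2)$ targets, and $M'$ large enough in terms of $\kappa,\ell,\tau$. Fix $\delta\in(0,\frac12)$. With high probability, for all $1\le t\le D^{1/2-\delta}$,*
$$\lambda_{\min}(R_t)\le D^{-2+o(1)},\qquad \mathcal E_t\ge(1-1/\kappa-o(1))\,D\tau^2 .$$

The loss of the floor, as opposed to the failure to converge, needs neither random labels nor bounded $M'$.

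**Theorem 3** ([PROVED]; collapse for all targets). *Let $\sigma$ be leaky and $C^2$, and assume the following for a constant $A$.*

- *$\sigma''\le A$ and $|\sum_j\beta_j|\le A$. Both $\|\beta\|$ and $\sum_{\beta_j>0}\beta_j\big/\sum_{\beta_j<0}|\beta_j|$ lie in $[1/A,A]$.*
- *The $x_d$ are fixed unit vectors and $M<D$. Their mean satisfies $1/A\le\|\bar x\|\le1-1/A$, and their empirical covariance has norm at most $\varrho\le\frac12$.*
- *The targets are independent of $W_0$, with $\mathbb E\|y\|^2\le AD$.*

*Put $\theta=M'\varrho\log(1/\varrho)$. With probability at least $1-C\theta^{1/20}$, at some time $t\le M'/(D\sqrt\theta)$ the $D-M$ smallest eigenvalues of $R_t$ sum to at most $C\theta^{1/5}D$. Here $C$ depends only on $A$ and $\sigma$.*

**Consequences.** For large $M'$, the standard instance has a constant floor at $t=0$ with probability close to one, and all targets are realizable (Section 3). Theorems 1 and 2 therefore refute Conjecture 1 for these readouts, for every constant $C$.

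Theorem 3 covers random teachers, random ReLU features $f_1$, and Gaussian $\beta$, for which $f_3$ is a smooth Gaussian process of finite rank. With $M=D^{1-\delta}$, $M'=D^{1-2\delta}$ and $\varrho=O(1/M)$, it shows that the floor is lost even with $D^{2-3\delta}$ trained weights.

**Scope.** All three theorems need features whose mean carries a constant fraction of their norm. They say nothing about centered features, stationary Gaussian processes or cosine readouts. The last two are the examples named in the conjecture.

**Why it happens.** [HEURISTIC.] The vector $W\bar x$ is a bias shared by all samples. It moves about $D/M'$ times faster than individual labels are fitted. It cannot fit those labels, so it lowers the error by lowering the variance of the network's own output. For a convex increasing activation, that variance is least in the linear tail. The flow thus removes the nonlinearity before using it. The linear regression that follows shrinks the weights and pulls the last samples away from the kink.

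**Earlier work.** Oymak and Soltanolkotabi (*IEEE J. Sel. Areas Inf. Theory*, 2020) prove convergence for smooth activations on centered spherical data when $MM'\gtrsim D^2$. Their experiments suggest that order $D$ suffices, and Razborov (arXiv:2212.02323) records this expectation. Montanari and Zhong (*Ann. Statist.*, 2022) and Bombari, Amani and Mondelli (arXiv:2205.10217) prove an initial floor with nearly $D$ weights. Their convergence results use a rescaled network or initialization.

Affine local minima for ReLU-like networks were constructed by Yun, Sra and Jadbabaie (ICLR 2019). Training can stay near a linear fit for essentially one-dimensional data (Holzmüller and Steinwart, *JMLR*, 2022). It can also reach one from small initialization (Boursier and Flammarion, *Early alignment in two-layer networks training is a two-edged sword*). That an input mean creates one fast direction goes back to LeCun, Kanter and Solla (*Phys. Rev. Lett.*, 1991).

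What is new here is that the flow starts from a well-conditioned kernel, at the usual scale and on high-dimensional random data, and drives itself to such a minimum.

| Statement | Status | § |
|---|---|---|
| Floor at $t=0$ and realizability, for large $M'$ | Proved | 3 |
| Collapse for all targets when $M'\varrho\log(1/\varrho)\to0$ | Proved | 4 |
| Standard instance, flat activation: permanent trap | Proved | 5 |
| Leaky softplus, Gaussian labels: stall until time $D^{1/2-\delta}$ | Proved | 6 |
| The trap disappears near $M'\approx\log D$ | Heuristic | 7 |

**Labels.** [PROVED] means that the proof is given here, using standard concentration and Gaussian matrix bounds. [HEURISTIC] statements are never used in proofs. "With high probability" (w.h.p.) means with probability tending to one. From now on $m=M'$, $\gamma$ is a standard normal variable, and weight matrices carry the Frobenius norm.

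## 2 Two Elementary Facts

**Lemma 4** ([PROVED]). *For any $\bar g\in\mathbb R^m$, the $D-M$ smallest eigenvalues of $R$ sum to at most $\sum_d\|x_d\|^2\|g_d-\bar g\|^2$.*

*Proof.* If $Xv=0$, then $v^TRv=\|\sum_dv_d\,x_d\otimes(g_d-\bar g)\|^2$. Sum this over $D-M$ orthonormal vectors in $\ker X$. $\square$

Write $\sigma(z)=\ell z+\phi(z)$, so that $\phi$ and $\phi'$ are nondecreasing. Put
$$U(b)=\tfrac12\big(\operatorname{Var}\sigma(b+\gamma)-\ell^2\big).$$

**Lemma 5** ([PROVED]; variance grows with the bias). *With all functions evaluated at $b+\gamma$, and $\phi''$ read as a measure,*
$$U(b)=\ell\,\mathbb E\phi'+\tfrac12\operatorname{Var}\phi,\qquad U'(b)=\operatorname{Cov}(\sigma,\sigma')=\ell\,\mathbb E\phi''+\operatorname{Cov}(\phi,\phi')\ge\ell\,\mathbb E\phi''>0 .$$
*If $\sigma''\le A$, then $\operatorname{Cov}(\sigma(z),\sigma'(z))\ge(\ell/A)\operatorname{Var}\sigma'(z)$ for every Gaussian $z$.*

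*Proof.* The identities follow from Gaussian integration by parts. Two nondecreasing functions of one random variable have nonnegative covariance. Apply this to the pair $\phi,\phi'$, and to the pair $\sigma-(\ell/A)\sigma',\ \sigma'$. $\square$

## 3 At the Initial Weight Matrix

**Proposition 6** ([PROVED]). *Let $x_d=(1,\xi_d)$ as above, let $|\beta_j|=m^{-1/2}$, and let $\sigma$ be leaky. There is $c>0$, independent of $m$ and $D$, such that the following hold.*

*(a) If $D/M\to\kappa$ and $m$ is a large constant, then $\lambda_{\min}(R_0)\ge c$ with probability at least $1-e^{-cm}-o(1)$.*

*(b) If $M\le D\le M^q$ for fixed $q$, and $Mm\ge CD\log D$ for a large $C$, then $\lambda_{\min}(R_0)\ge c$ w.h.p.*

*Proof.* (a) Write $W_0=(b,V_0)$, where $b$ is the first column. Except with probability $e^{-cm}$,
$$\tfrac1m\textstyle\sum_j\operatorname{Var}\sigma'(b_j+\gamma)\ge\nu \tag{1}$$
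for a constant $\nu>0$. Fix such a $b$ and condition on $V_0$.

Project each $\xi_d$ onto the orthogonal complement of the rows of $V_0$, which has dimension $n=M-1-m$. The projection has norm $1-o(1)$, and its direction is uniform and independent of $G=[g_1\cdots g_D]$. By the Schur product theorem and a diagonal rescaling, it suffices to bound
$$T(v)=\|G\operatorname{diag}(v)\Gamma^T\|_F$$
from below on unit vectors. Here $\Gamma$ is an independent $n\times D$ matrix with $N(0,1/n)$ entries. W.h.p. $T(v)\le C_0\|v\|$ for all $v$. We split the sphere as Rudelson and Vershynin do (*Adv. Math.*, 2008).

For some $\delta=\delta(\kappa)>0$, w.h.p. every $\lceil\delta D\rceil$ columns of $\Gamma$ have least singular value at least $\frac12$. On vectors with that many nonzero entries, Schur's bound (Lemma 3 of Edmonds) gives $T(v)\ge\ell\|v\|/2$. Hence $T(v)\ge\ell/4$ for unit vectors within distance $\rho=\ell/(8C_0)$ of such a vector.

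For any other unit $v$, delete its $\lceil\delta D\rceil$ largest entries. The result $v'$ has $\|v'\|\ge\rho$ and $\|v'\|_\infty^2\le1/(\delta D)$. Let $Q$ project orthogonally to the mean of $\nabla f_3$ under $N(b,I)$.

In the limit $D\to\infty$, the coordinates of $g_d$ are independent and bounded by $m^{-1/2}$. So w.h.p. $\|QGG^TQ\|_{\rm op}\le2D/m$. By (1) and Chebyshev's inequality, all but $CD/m$ samples have $\|Qg_d\|^2\ge\nu/2$. For large $m$, the matrix $B=\sum_dv_d'^2\,Qg_dg_d^TQ$ therefore satisfies
$$\operatorname{tr}B\ge\nu\rho^2/4,\qquad \|B\|_{\rm op}\le2/(\delta m).$$

Now $T(v)^2$ stochastically dominates $\frac1n\sum_i\lambda_i(B)\chi^2_{n,i}$, with independent chi-square variables. By the Laurent–Massart lower tail bound, this sum is below $\frac12\operatorname{tr}B$ with probability at most
$$\exp\big(-n\operatorname{tr}B/(16\|B\|_{\rm op})\big)\le e^{-cnm}.$$
These $v$ have a net of mesh $\sqrt\nu\rho/(8C_0)$ and size $C^D$. A union bound finishes the proof when $m$ is large.

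(b) Let $\Xi=[\xi_1\cdots\xi_D]$ and $K=\Xi^T\Xi$. Then $R_0\succeq\frac1m\sum_jS_jKS_j$, where $S_j=\operatorname{diag}(\sigma'(z_{jd}))_d$. Given $\Xi$, the terms are independent, with norm $O(D/M)$.

Let $h_i$ be the Hermite coefficients of $\sigma'(\sqrt2\,\cdot)$. For each $i$, Hermite expansion gives
$$\mathbb E\,S_jKS_j\succeq h_i^2\,2^{-i}K^{\odot(i+1)}.$$
Since $\sigma'$ is not a polynomial, $h_i\ne0$ for some $i\ge3q$. For this $i$, Gershgorin's theorem gives $K^{\odot(i+1)}\succeq I/2$ w.h.p. The matrix Chernoff bound then has failure probability at most $De^{-cmM/D}$. $\square$

**Proposition 7** ([PROVED]). *In the standard instance with large $m$, and with a flat or leaky softplus activation, w.h.p. every $y\in\mathbb R^D$ is realizable.*

*Proof.* Apply the proof of Proposition 6(a) to the leaky ReLU, with $m/2$ rows and $b=0$. This gives rows with no zero preactivation whose Jacobian has rank $D$. Give each row to one positive and one negative unit, and call the result $W^\circ$.

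For large $\lambda$, the leaky ReLU network vanishes at $\lambda W^\circ$. On a ball of radius proportional to $\lambda$ around that point, it is affine with this fixed surjective Jacobian. On the same ball our network differs from it by $o(1)$ as $\lambda\to\infty$, because constant offsets cancel in pairs. Compose with a right inverse of the Jacobian and apply Brouwer's theorem to reach any given $y$. $\square$

## 4 The Floor Collapses, Whatever the Targets

*Proof of Theorem 3.* We may assume that $\theta$ is small. Let $\langle\cdot,\cdot\rangle_D$, $\|\cdot\|_D$ and $\operatorname{cov}_D$ refer to the uniform measure on the samples. Put $\tilde x_d=x_d-\bar x$, $\zeta_d=W_0\tilde x_d$ and $s^2=1-\|\bar x\|^2$, and let $Z\sim N(0,s^2I_m)$.

Set $E=\theta^{-1/40}$. By Markov's inequality, outside probability $C\theta^{1/20}$,
$$\|e(0)\|_D\le E,\qquad\|y\|_D\le E,\qquad\|W_0\bar x\|\le E\sqrt m .$$

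*Step 1: averages, uniformly in the bias.* Let $h:\mathbb R^m\to\mathbb R$ be $C$-Lipschitz, and write $\mathbf h=(h(\zeta_d))_d$. Since $\|\tilde x_d\|^2-s^2=-2\bar x\cdot\tilde x_d$, the average of $(\|\tilde x_d\|-s)^2$ is $O(\varrho)$. Rescaling each $\zeta_d$ to have the law of $Z$ therefore changes $\mathbf h$ by $O(\sqrt{m\varrho})$ in root mean square.

The map $W_0\mapsto\mathbf h$ is $C\sqrt\varrho$-Lipschitz into $\|\cdot\|_D$. So for fixed $v$ with $\|v\|_D\le1$, Gaussian concentration gives
$$\big|\,\|\mathbf h\|_D-\|h(Z)\|_{L^2}\big|+\big|\langle v,\mathbf h-\mathbb Eh(Z)\rangle_D\big|\le C\sqrt{m\varrho}+x \tag{2}$$
outside probability $4e^{-cx^2/\varrho}$.

For $\|b\|\le1/\varrho$ and $u\in[0,1]^m$, define
$$F_b(\zeta)=f_3(b+\zeta),\qquad H_{b,u}(\zeta)=u\cdot\nabla f_3(b+\zeta),$$
$$N_b(\zeta)=\|\nabla f_3(b+\zeta)-\mathbb E\nabla f_3(b+Z)\|.$$
These are $C$-Lipschitz in $\zeta$, $b$ and $u$. A $\varrho$-net of the pairs $(b,u)$ has logarithmic size $O(m\log(1/\varrho))$.

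On this net, apply (2) with $x=C\sqrt\theta$ to $N_b$ and to the centered versions of $F_b$, $H_{b,u}$ and $F_b\pm H_{b,u}$. Use $v=\mathbf 1$ and $v=y/E$. Outside probability $\theta$, for all $(b,u)$,
$$\begin{aligned}\operatorname{cov}_D(\mathbf F_b-y,\mathbf H_{b,u})&=\operatorname{Cov}(F_b(Z),H_{b,u}(Z))+O(E\sqrt\theta),\\ \|\mathbf N_b\|_D&\le\|N_b(Z)\|_{L^2}+C\sqrt\theta .\end{aligned} \tag{3}$$

*Step 2: an early time with small gradient.* Let $T=m/(D\sqrt\theta)$. Since $\int_0^T\|\dot W\|^2\le E^2D$, some $t\le T$ satisfies
$$\|\dot W_t\|\le ED\theta^{1/4}/\sqrt m,\qquad\|W_t-W_0\|\le E\sqrt m\,\theta^{-1/4}.$$
Put $b=W_t\bar x$, so that $\|b\|\le1/\varrho$. The vectors $z_d(t)$ differ from $b+\zeta_d$ by at most $E\theta^{1/4}$ in root mean square.

*Step 3: a direction that preserves the mean output.* Let
$$p_\pm=\sum_{\pm\beta_j>0}|\beta_j|\sum_d\sigma'(z_{jd}(t)).$$
Set $u_j=p_-/\max(p_+,p_-)$ if $\beta_j>0$, and $u_j=p_+/\max(p_+,p_-)$ otherwise. Then $\ell/A\le u_j\le1$ and $\sum_du\cdot g_d=0$. Pairing the flow with $u\bar x^T$ gives
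$$-\langle\dot W_t,u\bar x^T\rangle=\sum_de_d\,(u\cdot g_d)\,\big(\|\bar x\|^2+\bar x\cdot\tilde x_d\big).$$
Since $|u\cdot g_d|\le A\sqrt m$, it follows that $|\operatorname{cov}_D(e,u\cdot g)|\le CE\theta^{1/4}$.

Replace $z_d(t)$ by $b+\zeta_d$, and use (3) and Lemma 5:
$$CE^2\theta^{1/4}\ge\sum_j\beta_j^2u_j\operatorname{Cov}\big(\sigma(b_j+Z_j),\sigma'(b_j+Z_j)\big)\ge c\,\|N_b(Z)\|_{L^2}^2 .$$
With $\bar g=\mathbb E\nabla f_3(b+Z)$, the second line of (3) now yields $\frac1D\sum_d\|g_d-\bar g\|^2\le C\theta^{1/5}$. Apply Lemma 4. $\square$

**Remark 8** ([PROVED]; two feature maps). Let $M<D\le M^{O(1)}$. The features $(1,\xi_d)/\sqrt2$ satisfy the hypothesis w.h.p., with $\varrho=O(1/M)$.

So do the random ReLU features $x_d=(\Omega a_d)_+/\|(\Omega a_d)_+\|$, where $\Omega\in\mathbb R^{M\times k}$ and the $a_d\in\mathbb R^k$ are standard Gaussian and $k\ge M$. Indeed, for typical $\Omega$, each $x_d$ agrees, outside probability $e^{-cM}$, with an $O(M^{-1/2})$-Lipschitz function of $a_d$. The covariance bound for subgaussian vectors gives $\varrho=O(1/M)$, and $\|\bar x\|^2\to1/\pi$.

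## 5 The Flow Is Trapped

We now work in the standard instance. Sections 5.1–5.4 apply to both the flat activation and the leaky softplus. Write $W=(b,V)$, so that $z_d=b+V\xi_d$.

We condition on the initial bias $b(0)$ and prove the theorems for each value of it. Dominated convergence removes the conditioning. Constants may depend on $m,\kappa,\tau,\sigma$ and $b(0)$. Put $L=\sqrt{2\log D}$, and note that $e^{CL}=D^{o(1)}$.

### 5.1 Splitting the loss

Let $\Pi$ subtract the mean from a vector in $\mathbb R^D$, and let bars denote sample means. Define
$$n_d=\sum_j\beta_j\phi(z_{jd}),\qquad r=\Pi(\ell\,\Xi^TV^T\beta-y).$$
Then $e=\bar e\mathbf 1+r+\Pi n$, and $\frac12\mathcal E=\mathcal Q(V)+\mathcal H(b,V)$ with
$$\mathcal Q=\tfrac12\|r\|^2,\qquad\mathcal H=\tfrac D2\bar e^2+\langle r,n\rangle+\tfrac12\|\Pi n\|^2 .$$
A variation of $V$ changes $\mathcal H$ by
$$\delta\mathcal H=\langle\bar e\mathbf 1+\Pi n,\delta e\rangle+\langle r,\delta n\rangle. \tag{4}$$
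The chain rule holds along the flow for almost every $t$, even at kinks, because $\dot z_{jd}=0$ almost everywhere on a level set of $z_{jd}$.

Let $\hat V_t$ be the gradient flow of the convex quadratic $\mathcal Q$ from $V_0$, and let $\hat r_t$ be its residual. By convexity,
$$\|V_t-\hat V_t\|\le\int_0^t\|\nabla_V\mathcal H\|. \tag{5}$$

**Lemma 9** ([PROVED]; linear regression shrinks the extremes). *W.h.p. $\|\Xi\|_{\rm op}\le C$, $\|\bar\xi\|\le C/\sqrt D$, $\mathcal E_0\le CD$ and $\|\frac d{dt}\hat V_t\|\le C\sqrt De^{-ct}$. Moreover, there is $c_0>0$ such that, uniformly in $j$, $d$ and $t\ge0$:*

*(i) $\|(V_0\xi_d,\,y_d/\tau)\|\le(1+o(1))L$;*

*(ii) $\|\frac d{dt}\hat V_t\xi_d\|\le CL$;*

*(iii) $(\hat V_t\xi_d)_j\le(1-c_0\min(t,1)+o(1))L$.*

*Proof.* W.h.p. the spectrum of $\Sigma=\Xi\Pi\Xi^T$ lies within $o(1)$ of $[(\sqrt\kappa-1)^2,(\sqrt\kappa+1)^2]$. The bounds on $\Xi$, $\bar\xi$ and $\mathcal E_0$ are standard. Condition on $\Xi$. Solving the linear flow gives $\hat V_t=(I-\beta\beta^T)V_0+\beta w_t^T$, where
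$$w_t=e^{-\ell^2t\Sigma}V_0^T\beta+\ell^{-1}(I-e^{-\ell^2t\Sigma})\Sigma^{-1}\Xi\Pi y .$$
The two summands of $\hat V_t$ are independent. The first two time derivatives of $\hat V_t$ have norm $O(\sqrt De^{-ct})$.

The vector in (i) is 1-subgaussian in a fixed dimension. A union bound over $d$ and a fine net of directions gives (i).

Each coordinate in (ii) is $C$-subgaussian. Take a union bound over a time grid of mesh $1/D$ in $[0,\log^2D]$. The derivative bounds cover all other times.

For (iii), consider an eigenvalue $\lambda$ of $\Sigma$ and put $q=e^{-\ell^2t\lambda}$. The hypothesis on $\tau$ gives $\tau^2/(\ell^2\lambda)\le\vartheta$ for a constant $\vartheta<1$. The corresponding eigenvalue of the subgaussian variance matrix of $w_t$ is therefore at most
$$q^2+\vartheta(1-q)^2\le1-(1-\vartheta)(1-q). \tag{6}$$
So $(\hat V_t\xi_d)_j$ is centered and subgaussian, with variance parameter at most $1-c\min(t,1)/m$. Take a union bound over $j$, $d$ and a time grid of mesh $1/\log D$ in $[0,\log^2D]$. This involves $D^{1+o(1)}$ events. Part (ii) interpolates between grid points, and the motion after time $\log^2D$ is $o(1)$. $\square$

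### 5.2 Averages that stay accurate in the tail

Put $\chi(z)=1_{z\ge0}$ in the flat case and $\chi(z)=e^z$ for the leaky softplus. Define
$$k(b)=D\sum_j\mathbb E\chi(b_j+\gamma).$$
In the flat case this is the expected number of nonnegative preactivations.

For $z\le CL$, both $\phi(z)$ and $\phi'(z)$ are at most $D^{o(1)}\chi(z)$. When all $b_j\le0$, Lemma 5 gives
$$D^{-o(1)}k-C\le D\sum_jU(b_j)\le Ck,\qquad D\sum_jU'(b_j)\ge D^{-o(1)}k-C. \tag{7}$$
Indeed, for the softplus all these terms are comparable to $De^{b_j}$. In the flat case, $\phi''$ has mass $1-\ell$ on $[0,1]$. A unit shift changes the Gaussian density by a factor $D^{o(1)}$ when $b_j\ge-2L$, and lower coordinates contribute $o(1)$ to $k$.

Fix $\varepsilon\in(0,\frac1{20})$ and put $\eta=D^{-\varepsilon/4}$.

**Lemma 10** ([PROVED]). *Fix $B$. W.h.p. the following hold for all $(b,V)$ with $\max_jb_j\le B$ and $\max_d\|(V-V_0)\xi_d\|\le\eta$, each with error at most $D^{-\varepsilon/5}(k(b)+D^\varepsilon)$:*
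$$\sum_d\psi(z_{jd})\approx D\,\mathbb E\psi(b_j+\gamma)\quad\text{for }\psi\in\{\phi,\phi',\chi\},$$
$$\mathcal H\approx\tfrac D2\bar e^2+\tfrac Dm\sum_jU(b_j),\qquad \partial_{b_j}\mathcal H\approx D\bar e\,\beta_js_j+\tfrac DmU'(b_j).$$
*Here $s_j=\frac1D\sum_d\sigma'(z_{jd})\in[\ell,1]$.*

*Proof.* Write $\xi_d=\tilde\gamma_d/\|\tilde\gamma_d\|$ with $\tilde\gamma_d$ standard Gaussian. The vectors $\gamma_d=(V_0V_0^T)^{-1/2}V_0\tilde\gamma_d$ are i.i.d. $N(0,I_m)$, and w.h.p. $\max_d\|V_0\xi_d-\gamma_d\|\le D^{-1/3}$.

We have the exact identity
$$\partial_{b_j}\mathcal H=D\bar e\,\beta_js_j+\beta_j\sum_d(r+\Pi n)_d\,\phi'(z_{jd}).$$
So every quantity to be estimated is built from two kinds of terms. The first are the means of $y_d$ and $V\xi_d$, which are $O(\eta)$. The second are the sums
$$\sum_d\psi(z_{jd})\,\omega_d,\qquad\omega_d\in\{1,\ y_d,\ (V\xi_d)_i,\ \phi(z_{id})\}.$$
Replacing these sums by their Gaussian expectations gives exactly the stated formulas.

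Raise any $b_j$ below $-3L$ (flat case) or below $-3\log D$ (softplus) to that level. This changes the sums and their expectations by $o(1)$. Then round $b$ to $b'\in\eta\mathbb Z^m$, which leaves polynomially many possibilities.

Put $z'_{jd}=b_j'+\gamma_{jd}$, so that $|z_{jd}-z'_{jd}|\le3\eta$. Since $\psi$ is nondecreasing, substituting $z'_d$ for $z_d$ and $\gamma_d$ for $V\xi_d$ changes a summand by at most
$$D^{o(1)}\big[\psi(z'_{jd}+4\eta)-\psi(z'_{jd}-4\eta)+\eta\,\psi(z'_{jd}+4\eta)\big].$$
The bracket has mean at most $D^{o(1)}\eta k/D$, because $\frac d{db}\mathbb E\psi(b+\gamma)=\mathbb E\,\gamma\psi(b+\gamma)$.

For each $b'$, the new summands and the brackets are i.i.d. in $d$. Truncate $\gamma_d$ and $y_d/\tau$ at $10L$, at negligible cost. They are then bounded by $D^{o(1)}$ and have second moment at most $D^{o(1)}k/D$. Bernstein's inequality and a union bound give total error $D^{o(1)}(\eta k+\sqrt k+1)$. This is within the claimed bound. $\square$

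### 5.3 All biases head for the linear tail

On the time scale $1/D$, the bias follows the gradient flow of
$$\mathcal P(b)=\tfrac12\mu(b)^2+\tfrac1m\sum_jU(b_j),$$
where $\mu(b)=\sum_j\beta_j\bar\sigma(b_j)$ and $\bar\sigma(b)=\mathbb E\sigma(b+\gamma)$.

**Lemma 11** ([PROVED]). *Along $b'=-\nabla\mathcal P(b)$, from any starting point, every $b_j\to-\infty$ and $\mathcal P\to0$.*

*Proof.* Put $h(b)=\int_0^b1/\bar\sigma'$ and $p=U'/(m\bar\sigma')>0$. The equations become
$$h(b_j)'=-\beta_j\mu-p(b_j).$$
Since $\mathcal P\ge0$ decreases, $\mu$ is bounded. The Hessian of $\mathcal P$ is then bounded along the path, so $\nabla\mathcal P\to0$. Summing the equations and using $\sum_j\beta_j=0$ gives $\sum_jp(b_j)\to0$. Hence each $b_j$ tends to $+\infty$ or to $-\infty$, and $\mu\to0$.

The function $p$ is increasing near $-\infty$. To see this, note that $\bar\sigma''\to0$ there, and use the formula for $U'$ in Lemma 5. For the softplus, $U''/U'\to1$. In the flat case, $\ell\,\mathbb E\phi''+\mathbb E\phi\phi'$ is the Gaussian smoothing of a positive measure on $[0,\infty)$, so its logarithmic derivative is at least $|b|$. The remaining term $\mathbb E\phi\,\mathbb E\phi'$ and its derivative are negligible by comparison.

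Suppose that some $b_i\to+\infty$, and by symmetry that $\beta_i>0$. Put $\Theta=-m^{-1/2}\int\mu$. Then $h(b_i)\le C+\Theta$, so $\Theta\to\infty$. Every unit with $\beta_j<0$ has $h(b_j)\le C-\Theta$, so its bias tends to $-\infty$.

Let $b^+$ be the least bias among the positive units, and $b^-$ the greatest among the negative units. The two classes have equal size, $\mu$ is bounded, and $\bar\sigma(b_i)-\bar\sigma(b^-)\to\infty$. So eventually $b^+<b^-$. From some time on, therefore,
$$\big(h(b^+)-h(b^-)\big)'=2\Theta'-p(b^+)+p(b^-)\ge2\Theta' .$$
A negative quantity would then tend to $+\infty$, which is impossible. Thus all $b_j\to-\infty$, and $U(b_j)\to0$. $\square$

### 5.4 They reach the edge of the data

**Lemma 12** ([PROVED]). *W.h.p., at time $t_1=D^{-\varepsilon}$,*
$$k(b)+D\bar e^2\le D^{\varepsilon+o(1)},\qquad\|V-\hat V\|=o(1).$$

*Proof.* Fix $S$. For $t\le S/D$, the bias stays bounded and $\|V_t-V_0\|=O(D^{-1/2})$. Lemma 10 gives $\dot b/D=-\nabla\mathcal P(b)+o(1)$. By Grönwall's inequality and Lemma 11, we can choose $S$ so that, at time $S/D$, all $b_j<0$ and $\mathcal H\le DU(0)/(3m)$.

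Continue for as long as $t\le t_1$, all $b_j\le0$, and $\|V-\hat V\|\le\eta/2$. By Lemma 9(ii), Lemma 10 applies throughout. Put $Y=\mathcal H+D^\varepsilon$. By (7),
$$Y=D^{\pm o(1)}\,(D\bar e^2+k+D^\varepsilon). \tag{8}$$

In the combination $\sum_j\partial_{b_j}\mathcal H/s_j$, the terms containing $\bar e$ cancel. This bounds $D\sum_jU'(b_j)$, and then $D|\bar e|$, by $C\|\nabla_b\mathcal H\|$ plus a constant times the error in Lemma 10. Using (7) and absorbing that error,
$$D|\bar e|+k\le D^{o(1)}\big(\|\nabla_b\mathcal H\|+D^\varepsilon\big). \tag{9}$$

By Lemma 9(ii), $\max_d\|\nabla\mathcal Q(V)\xi_d\|\le CL$. Also $\|r\|_\infty\le CL$ and $\sum_{j,d}\chi(z_{jd})\le C(k+D^\varepsilon)$. So (4) gives
$$|\langle\nabla_V\mathcal H,\nabla\mathcal Q\rangle|\le D^{o(1)}(D|\bar e|+k+D^\varepsilon),\qquad\|\nabla_V\mathcal H\|\le D^{o(1)}\sqrt Y .$$
Since $|\bar e|\le C$, it follows from (8) and (9) that
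$$\dot Y=-\|\nabla_b\mathcal H\|^2-\|\nabla_V\mathcal H\|^2-\langle\nabla_V\mathcal H,\nabla\mathcal Q\rangle\le-D^{-o(1)}Y^2+D^{2\varepsilon+o(1)}.$$

This has two consequences. First, $\mathcal H$ increases by only $o(D)$, so no $b_j$ can reach $0$. Second, $Y(t)\le D^{o(1)}(1/t+D^\varepsilon)$. By (5), this gives $\|V-\hat V\|\le D^{-\varepsilon/2+o(1)}<\eta/2$. So the argument runs until $t_1$, where (8) gives the claim. $\square$

### 5.5 They never return

*Proof of Theorem 1.* Take $\varepsilon$ small. The constants below do not depend on it. By Lemma 12, $b_j(t_1)\le-(1-\varepsilon)L$ for all $j$, and $\bar e$ and $\bar n$ are $o(1)$ at time $t_1$.

*A comparison path.* For $t\ge t_1$, define
$$W_t^\sharp=\big(b(t_1)-2\varepsilon L\mathbf 1+\nu_t\beta,\ \hat V_t\big).$$
Choose the scalar $\nu_t$ so that the affine residual $\ell X^T(W_t^\sharp)^T\beta-y$ has mean zero. That residual then equals $\hat r_t$.

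Since $\beta\cdot\mathbf 1=0$, we have $\nu_{t_1}=o(1)$. Also $\int|\dot\nu|\le\|\bar\xi\|\int\|\frac d{dt}\hat V\|\le C$. By Lemma 9(iii), the preactivations of this path satisfy
$$z^\sharp_{jd}(t)\le-c_0\min(t,1)L . \tag{10}$$

Put $\Delta=W-W^\sharp$, so that $\|\Delta_{t_1}\|=2\varepsilon\sqrt mL+o(1)$. We show that
$$\|\Delta_t\|<3\varepsilon\sqrt m\,L \tag{11}$$
for all $t\ge t_1$. Work up to the first time at which (11) fails.

*Samples beyond the kink are pushed back.* Suppose $z_{jd}(t)\ge0$. By (10) and (11), $t\le C\varepsilon$ and $(\hat V_t\xi_d)_j\ge(1-C\varepsilon)L$. Lemma 9(ii) then gives $(V_0\xi_d)_j\ge(1-C\varepsilon)L$.

By Lemma 9(i), the other coordinates of $V_0\xi_d$, and also $y_d$, are $O(\sqrt\varepsilon L)$. Therefore
$$\beta_j\hat r_d(0)=\beta_j(\ell\,\beta\cdot V_0\xi_d-y_d)+O(1)\ge(\ell/m-C\sqrt\varepsilon)L .$$

Now write $e=\hat r+q+n$, where $q_d=\ell\,\beta\cdot\Delta x_d$. Each of $\hat r_d(t)-\hat r_d(0)$, $q_d$ and $n_d$ is $O(\varepsilon L)$. For $n_d$ this holds because (10) and (11) bound every preactivation above by $C\varepsilon L$. So for small $\varepsilon$,
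$$z_{jd}\ge0\quad\Longrightarrow\quad\beta_je_d\ge\frac{\ell L}{2m}. \tag{12}$$

*The distance does not grow.* Subtracting the equations of the two paths gives
$$\tfrac12\tfrac d{dt}\|\Delta\|^2\le-\|q\|^2-\langle n,q\rangle-\sum_{j,d}\beta_je_d\,\phi'(z_{jd})(z_{jd}-z^\sharp_{jd})+|\dot\nu|\,\|\Delta\| .$$
Only pairs with $z_{jd}\ge0$ contribute to the sum. By convexity and (10),
$$\phi'(z_{jd})(z_{jd}-z_{jd}^\sharp)\ge\phi(z_{jd}).$$
By (12), the sum is therefore at least $\frac{\ell L}{2m}\sum_{j,d}\phi(z_{jd})$. This dominates $|\langle n,q\rangle|\le C\varepsilon L\sum_{j,d}\phi(z_{jd})$.

Thus $\frac d{dt}\|\Delta\|\le|\dot\nu|$, and $\|\Delta_t\|\le2\varepsilon\sqrt mL+C$. So (11) never fails.

*Conclusion.* Choose $\varepsilon$ small in terms of $t_0$ as well. Then (10) and (11) give $z_{jd}(t)\le-cL$ for all $j,d$ and all $t\ge t_0$. From then on $g_d=\ell\beta$, and the flow is that of linear least squares. It converges to a minimizer of that problem.

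All preactivations remain strictly negative in the limit, so the limit is a local minimum of $\mathcal E$. Its error is the squared distance from $y$ to the row space of $X$. This has mean $(D-M)\mathbb Ey_1^2$ and variance $O(D)$. $\square$

## 6 An Analytic Readout

For the leaky softplus the nonlinearity never vanishes. It shrinks to about $1/D$, and the force that could restore it is only about $D^{-1/2}$.

*Proof of Theorem 2.* Take $\varepsilon<\min(\delta/5,1/20)$ and put $T=D^{1/2-5\varepsilon}$.

*Step 1: the force along the linear flow.* Condition on $\Xi$, and define
$$\omega(t)=\frac{1-\ell}D\sum_d\mathbb E\big[\beta_j\hat r_d(t)\,e^{(\hat V_t\xi_d)_j}\big].$$
By Gaussian integration by parts, the $d$-th expectation equals $\frac1m\operatorname{Cov}(\hat r_d,w_t\cdot\xi_d)\,e^{v_d/2}$. Here $v_d\in[1-1/m,1]$ is the variance of $(\hat V_t\xi_d)_j$. In particular, $\omega$ does not depend on $j$.

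The limit $\hat r_\infty$ is independent of $w_t$, so the absolute values of these covariances sum to $O(De^{-ct})$. Since $\dot w_t=-\ell\,\Xi\hat r_t$,
$$\omega(t)=\frac{(1-\ell)\sqrt e}{2\ell m}\Big[-\frac1D\frac d{dt}\mathbb E\|w_t\|^2+O(e^{-ct}/m)\Big],$$
with constants independent of $m$.

By the formula for $w_t$, the first term in the bracket is bounded below by a positive constant on some interval $[0,t_2]$. By (6), its integral up to time $t$ is at least $c\min(t,1)$. For large $m$ we therefore have
$$\omega\ge0\ \text{ on }[0,t_2],\qquad\Omega(t):=\int_{t_1}^t\omega\ge c\ \text{ for }t\ge t_2,\qquad\int_0^\infty|\omega|\le C, \tag{13}$$
where we may take $t_2\le1$.

W.h.p. the random average that defines $\omega(t)$ is within $D^{-1/2+\varepsilon}$ of its mean, for all $j$ and all $t\le T$. Indeed, its gradient in $(V_0,y)$ has $L^q$ norm $O_q(D^{-1/2})$ for every $q$. Apply the Gaussian inequality $\|F-\mathbb EF\|_{L^q}\le C\sqrt q\,\|\nabla F\|_{L^q}$ on a polynomially fine time grid. In the same way, $|\bar y|+|\bar\xi\cdot w_t|\le D^{-1/2+\varepsilon}$.

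*Step 2: reduction to an equation for the bias.* Put $\Psi(b)=D\sum_je^{b_j}$. Start at time $t_1$ from Lemma 12, and continue while $t\le T$, $\Psi\le D^{2\varepsilon}$ and $\|V-\hat V\|\le1$. Then every $e^{z_{jd}}\le D^{-1+3\varepsilon}$.

Write $\dot b=-\ell D\bar e\,\beta-f$, where
$$f_j=\beta_j\sum_de_d\phi'(z_{jd})=O(D^{3\varepsilon}).$$
The mean residual satisfies $\bar e-\bar n=\ell\,\beta\cdot(b+V\bar\xi)-\bar y$. Differentiating,
$$\tfrac d{dt}(\bar e-\bar n)=-\ell^2D(\bar e-\bar n)+O(D^{3\varepsilon}).$$
Hence
$$|\bar e|\le D^{-1/2+\varepsilon}e^{-\ell^2D(t-t_1)}+CD^{-1+3\varepsilon}.$$

By (4), $\|\nabla_V\mathcal H\|\le C\sqrt D|\bar e|+CD^{-1/2+3\varepsilon}$. So (5) keeps $\|V-\hat V\|=o(1)$ up to time $T$. We also get $\|e-\hat r\|\le CD^\varepsilon$ and $|\beta\cdot b|\le D^{-1/2+2\varepsilon}$. Together with Step 1, these bounds give
$$f_j=De^{b_j}\big(\omega(t)+O(D^{-1/2+2\varepsilon})\big).$$

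Let $b^\circ$ be the projection of $b$ onto $\beta^\perp$, and let $\nabla^\circ$ be the gradient within that subspace. Then
$$\dot b^\circ=-\omega(t)\nabla^\circ\Psi(b^\circ)+O(D^{-1/2+4\varepsilon}).$$

*Step 3: solving it.* Let $B(u)$ be the gradient flow of $\Psi$ on $\beta^\perp$, started from $b^\circ(t_1)$. Since $\mathbf 1\in\beta^\perp$, we have $\|\nabla^\circ\Psi\|^2\ge\Psi^2/m$. Therefore
$$\Psi(B(u))\le\min\big(D^{\varepsilon+o(1)},\,m/u\big).$$

Compare $b^\circ(t)$ with $B(\Omega(t))$. When $\omega\ge0$, the drift does not increase their distance, because $\Psi$ is convex. When $\omega<0$, (13) gives $\Omega\ge c$. The Hessian of $\Psi$ is then bounded within distance one of $B(\Omega)$. By Grönwall's inequality and (13), the distance is $O(TD^{-1/2+4\varepsilon})=o(1)$.

So the conditions of Step 2 persist until $T$. Throughout this time $\|n\|=o(1)$, so $\sqrt{\mathcal E_t}$ is at least the affine least-squares residual minus $o(1)$. This is the bound on $\mathcal E_t$.

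For $t\ge1$ we also have $\Psi\le C$. Hence $\|g_d-\ell\beta\|\le D^{-1+o(1)}$ for all $d$, and Lemma 4 gives the eigenvalue bound. $\square$

## 7 Open Problems

1. **How many units remove the trap?** Theorem 1 is proved for fixed $M'$. [HEURISTIC.] Its margin is of order $\sqrt{\log D}/M'$, while label noise moves a preactivation by about $1/\sqrt{M'}$. This suggests a transition near $M'\approx\log D$, that is, near $D\log D$ weights.
2. **Recovery.** Theorem 3 produces one time at which the floor is gone. For a teacher drawn like $W_0$, does the flow rebuild the floor and then interpolate?
3. **Square layers.** Theorem 3 needs $M'\ll M$. Does the collapse extend to $M\le M'\ll D$?
4. **Other readouts.** Which random $f_3$ become nearly affine when the variance of $f_3(b+Z)$ is minimized over the shift $b$? The results above show that, on uncentered features, a well-conditioned $R_0$ is not by itself a sufficient notion of richness.
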